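\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Optimal Sequential Multiple Testing for Any Number of Dependent Streams: Gaussian and Bounded Likelihood Ratio Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential testing of $K$ pairs of simple hypotheses with familywise error levels $\alpha$ and $\beta$, when the streams are dependent and $K$ is unrestricted. The joint laws are known. They are either Gaussian with an arbitrary common nonsingular covariance matrix, or products of blocks with bounded log-likelihood ratios and arbitrary dependence inside each block. For every class of signal configurations and all sufficiently small levels, we show that one inequality of Kraft type describes the attainable vectors of expected sample sizes. The description is exact up to three observations and a factor $1+O(|\log(\alpha\vee\beta)|^{-1/2})$, whose constant is absolute in the Gaussian case and otherwise depends only on the likelihood ratio bound. Parallel one-sided mixture SPRTs attain it. Let $n^*$ be the least common sample size satisfying the inequality. If $n^*$ times the least squared Hellinger distance between configurations diverges, the minimax expected sample size is $(1-\alpha-\beta+o(1))n^*$, even at fixed error levels. For stationary Gaussian streams with a common factor and a growing, sparse set of equal signals, we evaluate $n^*$ in terms of the spectral density.

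\medskip
\noindent\textbf{Keywords.} \emph{Multiple testing under dependence, Sequential multiple testing, Large-scale inference, Mixture SPRT, Reverse hypercontractivity.}
\end{abstract}

\section{Introduction}

The central quantity in sequential testing is the least expected sample size compatible with given error probabilities. For two simple hypotheses, Wald's formula expresses it to first order as $|\log\alpha|$ divided by a Kullback--Leibler number. Its extensions to multiple testing mostly rest on one or both of two simplifications:
\begin{enumerate}
\item \emph{The streams are independent.} \citet{SF} proved first-order optimality of the gap and gap-intersection rules in this setting, and \citet{HB} treated further error metrics. \citet{LS} showed that several such rules have a bounded excess expected sample size, with a bound that grows with the number of signal configurations.
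\item \emph{The number $K$ of streams is negligible relative to the error levels.} It is fixed in most of the literature. \citet{HB} and \citet{BB} let it grow slowly, the latter as $o(|\log\alpha|^{1/4})$. Only the nearest wrong configuration then matters to first order, and multiplicity is free.
\end{enumerate}

For fixed $K$, \citet{CF} obtained first-order optimal tests under general dependence. \citet{DB} analysed equicorrelated Gaussian streams by comparison with the one-sided sequential probability ratio test (SPRT). They asked whether optimal rules remain connected to the SPRT under arbitrary correlation and for other distributions.

We answer this question without either simplification, for all Gaussian location models and for a broad class of non-Gaussian ones. When $K$ is large, the time needed to confirm a configuration depends on how many competitors it has and on how their likelihood ratios fluctuate together. A single SPRT cannot capture this, but a family of one-sided SPRTs against mixtures can. Let $f_A$ be the density of one observation vector when $A$ is the set of signals, and let $c(B,A)=\alpha^{-1}\one\{A\not\subset B\}+\beta^{-1}\one\{B\not\subset A\}$. The replacement for Wald's formula is the following condition on the sample sizes $(n_A)$:
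\[
\sum_A\exp\Big\{\E_A\log\sum_{B\ne A}\lambda_B\,c(B,A)\prod_{j\le n_A}\frac{f_B(\bX_j)}{f_A(\bX_j)}\Big\}\le1\quad\text{for every probability vector }\lambda.
\]

The \textbf{main contributions} are listed below and compared with earlier work in Table~\ref{tab}. They concern known joint laws that are Gaussian with a common nonsingular covariance matrix (in which case $b=1$), or are products of blocks with log-likelihood ratios bounded by $b\ge1$.
\begin{enumerate}
\item Put $L=|\log(\alpha\vee\beta)|$. When $L/b$ is large, the condition is necessary and sufficient for $(n_A)$ to be attainable as expected sample sizes, up to a factor $1+O(\sqrt{b/L})$ and three observations. The constants do not depend on $K$, on the dependence, or on the class of configurations.
\item For bounded $b$, the condition also determines the minimax expected sample size at arbitrary levels with $\alpha+\beta<1$, including fixed ones. The only further requirement is that the whole problem be much harder than separating two configurations with constant error.
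\item For stationary Gaussian streams with a common factor and a growing, sparse set of equal signals, we evaluate the answer when the number of signals is known or lies between widely separated bounds. The equicorrelated model is a special case.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.1cm}p{6cm}p{4.4cm}}
\hline
\textbf{Problem}&\textbf{Earlier results}&\textbf{This paper}\\\hline
FWER, dependent streams&Fixed $K$, vanishing levels \citep{CF}&Any $K$ (Theorem~\ref{thm:region}); levels need not vanish (Theorem~\ref{thm:minimax})\\
Other error rates&Independent streams, fixed or slowly growing $K$ \citep{HB}&Theorem~\ref{thm:general}\\
Explicit constants under correlation&Equicorrelation, fixed $K$ \citep{DB}&Stationary plus common factor, $K\to\infty$ (Theorem~\ref{thm:stat})\\\hline
\end{tabular}
\caption{Optimality results. The last column is subject to the assumptions above.}\label{tab}
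\end{table}

Several ideas are borrowed. Our rule has the form of the posterior-threshold tests of \citet{Lorden} and \citet{BV}, and of the erasure decoder of \citet{Forney}. The duality between expected logarithms and divergences to mixtures is that of \citet{GHK}. Reverse hypercontractivity was used for converse bounds by \citet{LHV}. Sharp thresholds for fixed-length maximum likelihood decoding in Gaussian noise are due to \citet{TZ}, and the device of spending the error budget on an immediate stop appears in \citet{PPV}. Fixed-sample recovery boundaries related to Section~\ref{sec:stat} are given by \citet{BNST} and \citet{GS}, and splitting errors into connected pieces follows \citet{JZZ}.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:tools} develops the inequalities for mixture likelihood ratios on which Section~\ref{sec:main} builds the main theorems. Section~\ref{sec:general} covers other error rates, Section~\ref{sec:stat} treats stationary streams, and Section~\ref{sec:conc} discusses limitations.

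\section{Preliminaries}\label{sec:prelim}

\subsection{The Testing Framework}

The vectors $\bX_1,\bX_2,\ldots$ are i.i.d., with one coordinate for each stream in $[K]=\{1,\ldots,K\}$. The set of signals belongs to a class $\cP$ of at least two subsets of $[K]$, for example
\[
\cP_m=\{A:|A|=m\}\quad\text{or}\quad\cP_{\ell,u}=\{A:\ell<|A|<u\},\quad 0<\ell<u<K.
\]
Under $\PP_A$, $A\in\cP$, each vector has a known density $f_A$, and distinct configurations have distinct laws. One of the following is assumed throughout.
\begin{description}
\item[(G)] $f_A$ is the $N_K(\theta_A,\Sigma)$ density, where $\Sigma$ is any positive definite matrix. We then put $b=1$.
\item[(B)] For a fixed partition of $[K]$ into blocks, $f_A=\prod_jf_A^{(j)}$ is a product of positive block densities. There is $b\ge1$ such that $|\log(f_A^{(j)}/f_B^{(j)})|\le b$ for all $A,B,j$.
\end{description}
Neither the number nor the sizes of the blocks are restricted. For instance, let $f_0$ be any law on $[0,1]^K$, such as a binary Markov random field, and let $f_A\propto f_0\exp(\mu\sum_{i\in A}x_i)$ with $\mu>0$ and $|A|\le u$. Then (B) holds with one block and $b=1\vee2\mu u$.

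Let $\mathcal S_n$ be generated by $\bX_1,\ldots,\bX_n$ and by independent external randomization. A \emph{sequential test} $(T,D)$ consists of an almost surely finite stopping time $T\ge1$ and an $\mathcal S_T$-measurable set $D\subset[K]$ of rejections. It belongs to $\Delta_{\alpha,\beta}(\cP)$ if
\[
\PP_B(D\not\subset B)\le\alpha\quad\text{and}\quad\PP_B(B\not\subset D)\le\beta\qquad\text{for all }B\in\cP.
\]

A \emph{cost of level} $L\ge0$ is a finite function $c$ with $c(B,B)=0$ and $c(B,D)\ge e^L$ for $D\ne B$. The \emph{risk} of a test is $\max_B\E_Bc(B,D)$. The \emph{familywise cost}
\[
c(B,D)=\alpha^{-1}\one\{D\not\subset B\}+\beta^{-1}\one\{B\not\subset D\}
\]
has level $L=|\log(\alpha\vee\beta)|$, and for it
\begin{equation}\label{eq:risk}
\text{risk}\le1\quad\Longrightarrow\quad(T,D)\in\Delta_{\alpha,\beta}(\cP)\quad\Longrightarrow\quad\text{risk}\le2.
\end{equation}

\subsection{Optimality with Many Streams}

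For large $K$ one cannot expect a test to be optimal under all configurations at once. A lone signal in a favoured stream can be confirmed in order $L$ steps, whereas finding it in a typical stream takes at least order $\log K$. We therefore study the set of attainable vectors $(\E_AT)_{A\in\cP}$ and the minimax value
\[
N^*=\inf_{(T,D)\in\Delta_{\alpha,\beta}(\cP)}\ \max_{A\in\cP}\E_AT.
\]

For a cost $c$ and a probability vector $\lambda$ on $\cP$, define
\[
\Lambda_A(n)=\Lambda_A^\lambda(n)=\sum_{B\ne A}\lambda_B\,c(B,A)\prod_{j\le n}\frac{f_B(\bX_j)}{f_A(\bX_j)}.
\]
This is a $\PP_A$-martingale, and
\begin{equation}\label{eq:com}
\E_A[\Lambda_A(n);R]=\sum_B\lambda_B\,c(B,A)\,\PP_B(R),\qquad R\in\mathcal S_n.
\end{equation}
For $Y>0$ write $\|Y\|_r=(\E Y^r)^{1/r}$ and $\|Y\|_0=\exp\E\log Y$; these quantities increase with $r\in\mathbb R$. For $\Lambda_A$ they are always computed under $\PP_A$. If $\lambda_A=1$, then $\Lambda_A\equiv0$ and we set them to zero. For a vector $\bn=(n_A)$ of positive integers, put
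\[
\cK(\bn)=\sup_\lambda\sum_{A\in\cP}\|\Lambda_A^\lambda(n_A)\|_0 .
\]
This is a concave maximization over a simplex. We write $\cK(n)$ when every $n_A$ equals $n$. Taking $\lambda$ to be a point mass shows that $\cK(\bn)\le1$ implies
\begin{equation}\label{eq:point}
\sum_{A\ne B}c(B,A)\,e^{-n_AI_{AB}}\le1\quad\text{for all }B,\qquad I_{AB}=\E_A\log(f_A/f_B).
\end{equation}
This has the form of Kraft's inequality for code lengths. For two configurations it is equivalent to $\cK(\bn)\le1$ and reduces to Wald's formula. Finally, let
\[
n^*=\min\{n\ge1:\cK(n)\le1\},\qquad H=\min_{A\ne B}\Big(1-\int\sqrt{f_Af_B}\Big)\in(0,1].
\]
The number $n^*$ is finite, because $\|\Lambda_A(n)\|_0\le\|\Lambda_A(n)\|_{1/2}\le(\sum_B\sqrt{c(B,A)})^2e^{-2nH}$.

\section{Dimension-free Bounds for the One-sided Mixture SPRT}\label{sec:tools}

We need two facts. A small relative increase of the sample size absorbs the fluctuations of $\log\Lambda_A$, however large they are. It also makes $\cK$ decay exponentially. We use the following classical inequalities, in which $\Ent F=\E F\log F-\E F\log\E F$.
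\begin{itemize}
\item \citep{Borell} Let $Z,Z'$ be independent standard Gaussian vectors and $F>0$. If $q\le p<1$ and $\varrho^2\le(1-p)/(1-q)$, then $\|\E[F(\varrho Z+\sqrt{1-\varrho^2}Z')\mid Z]\|_q\ge\|F(Z)\|_p$.
\item \citep{Finner} If $F_j\ge0$ are functions of independent variables and each variable enters at most $n$ of them, then $\E\prod_jF_j^{1/n}\le\prod_j(\E F_j)^{1/n}$.
\item \citep[Chapter 4]{BLM} For a positive function $F$ of independent variables, $\Ent F\le\sum_j\E\Ent_jF$, where $\Ent_j$ acts on the $j$th variable alone.
\end{itemize}
Put $\kappa=160b$.

\begin{proposition}\label{prop:rh}
Let $0<\epsilon\le1$, $n'\ge(1+\epsilon)n$ and $r=\epsilon/\kappa$. For all $A$ and $\lambda$,
\[
\|\Lambda_A(n')\|_r\le\|\Lambda_A(n)\|_{-r}.
\]
\end{proposition}

\begin{proof}
We may assume $\Lambda_A>0$. Note that $1-n/n'\ge\epsilon/2$. Under (G), $\Lambda_A(n')$ is a function of the standardized sum of $n'$ observations, and $\Lambda_A(n)=\E_A[\Lambda_A(n')\mid\mathcal S_n]$. Borell's inequality applies with $\varrho^2=n/n'\le1-2r\le(1-r)/(1+r)$.

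Under (B) we adapt the differentiation argument of \citet{Gross}, used for reverse inequalities by \citet{MOS}. Let $a=2b\ge2$. Call a positive function $G$ of $k$ i.i.d.\ variables \emph{regular} if it is symmetric and changing one variable changes $\log G$ by at most $a$. Let $\E_k$ integrate out the last variable, and put $\bar G=\E_kG$, which is again regular. We claim that
\begin{equation}\label{eq:step}
\|G\|_p\le\|\bar G\|_q\qquad\text{if }\ |p|,|q|\le\frac1{2a}\ \text{ and }\ q\le p\le q+\frac1{20ak}.
\end{equation}
By continuity we may take $q\ne0$. Let $Y=G/\bar G$, so that $\E_kY=1$ and $|\log Y|\le a$. Let $V=\E_k(\log Y)^2$, and write $\langle F\rangle_s=\E[\bar G^sF]/\E\bar G^s$.

First we bound the effect of raising the exponent. Let $s\in[q,p]\setminus\{0\}$ and $z=s\log Y$, so $|z|\le1/2$. Then $\Ent_k(Y^s)\le\E_k(ze^z-e^z+1)\le s^2V$. Subadditivity of entropy and symmetry give
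\[
\frac{d}{ds}\log\|G\|_s=\frac{\Ent(G^s)}{s^2\,\E G^s}\le\frac{k\,\E[\bar G^sV]}{\E G^s}\le e^{1/2}k\langle V\rangle_s\le2k\langle V\rangle_q .
\]
The last step holds because $\log\bar G$ has oscillation at most $ak$, so that $\langle V\rangle_s\le e^{1/20}\langle V\rangle_q$. Integration yields
\begin{equation}\label{eq:up}
\log\|G\|_p-\log\|G\|_q\le\langle V\rangle_q/(10a).
\end{equation}

Next we bound the effect of averaging. For $|w|\le a$, the number $e^w-e^{qw}$ has the sign of $w$, and its modulus is at least $e^{-1/2}(1-e^{-|w|/2})\ge|w|/(3a)$. Since $\E_kY=1$,
\[
\frac{1-\E_kY^q}{q}=\E_k\int_0^{\log Y}(e^w-e^{qw})\,dw\ge\frac V{6a}.
\]
The number $x=\langle\E_kY^q\rangle_q$ lies in $[e^{-1/2},e^{1/2}]$, so the mean value theorem gives
\[
\log\|\bar G\|_q-\log\|G\|_q=-\frac{\log x}q\ge e^{-1/2}\,\frac{1-x}q\ge\frac{\langle V\rangle_q}{10a}.
\]
Together with \eqref{eq:up}, this proves \eqref{eq:step}.

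Apply \eqref{eq:step} for $k=n',n'-1,\ldots,n+1$. The exponent may drop by a total of $(n'-n)/(20an')\ge2r$. Hence $\|G\|_r\le\|\mathsf EG\|_{-r}$ for every regular $G$ of $n'$ variables, where $\mathsf E$ integrates out the last $n'-n$ of them.

The function $G=\Lambda_A(n')$ is regular in the observations of each block separately. For such functions we use induction on the number of blocks. Let the index $1$ refer to the first block and $2$ to the others. Then
\[
\|\mathsf E_1\mathsf E_2G\|_{-r}\ge\big\|\,\|\mathsf E_2G\|_{r,1}\big\|_{-r,2}\ge\big\|\mathsf E_2\|G\|_{r,1}\big\|_{-r,2}\ge\big\|\,\|G\|_{r,1}\big\|_{r,2}=\|G\|_r .
\]
The first inequality is the one-block case and the second is concavity of $\|\cdot\|_r$. The third is the induction hypothesis, which applies because $\|G\|_{r,1}$ is regular in each remaining block.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\mathcal R\subset[0,\infty)^{\cP}$ be convex. Suppose that for each strictly positive probability vector $\lambda$ some $x\in\mathcal R$ has $\lambda\cdot x\le M$. Then for each $M'>M$ some $x\in\mathcal R$ has $\max_Bx_B<M'$.
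\end{lemma}

\begin{proof}
Otherwise a hyperplane separates $\mathcal R$ from $\{x:\max_Bx_B<M'\}$. This gives a probability vector $\lambda$ with $\lambda\cdot x\ge M'$ on $\mathcal R$. Mixing $\lambda$ with a small multiple of the uniform vector contradicts the hypothesis.
\end{proof}

\begin{proposition}\label{prop:growth}
Let $c$ have level $L$, and suppose $\cK(\bn)\le M<e^L$. If $\epsilon>0$ and $n'_A\ge(1+\epsilon)n_A$ for all $A$, then
\[
\cK(\bn')\le M\,(Me^{-L})^{\epsilon}.
\]
\end{proposition}

\begin{proof}
Consider families of positive functions $U_A(\bX_1,\ldots,\bX_{n_A})$ such that $\log U_A$ has a finite nonnegative mean under $\PP_A$, and $\E_BU_A<\infty$ for $B\ne A$. These families form a convex set. Associate with each the vector $x_B=\sum_{A\ne B}c(B,A)\E_BU_A$. For strictly positive $\lambda$, the family $U_A=\|\Lambda_A(n_A)\|_0/\Lambda_A(n_A)$ has
\[
\lambda\cdot x=\sum_A\E_A[\Lambda_A(n_A)U_A]=\sum_A\|\Lambda_A(n_A)\|_0\le M.
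\]
Fix $M'\in(M,e^L)$. Lemma~\ref{lem:sep} provides one family with $x_B\le M'$ for every $B$. In particular $\E_BU_A\le M'e^{-L}<1$ for $B\ne A$.

With indices read modulo $n'_A$, put
\[
U'_A=\prod_{j=1}^{n'_A}U_A(\bX_{j+1},\ldots,\bX_{j+n_A})^{1/n_A}.
\]
Then $\E_A\log U'_A\ge0$. Each observation enters $n_A$ factors, so Finner's inequality gives $\E_BU'_A\le(\E_BU_A)^{n'_A/n_A}\le(M'e^{-L})^\epsilon\,\E_BU_A$ for $B\ne A$. By Jensen's inequality, for every $\lambda$,
\[
\sum_A\|\Lambda_A(n'_A)\|_0\le\sum_A\E_A[\Lambda_A(n'_A)U'_A]=\sum_B\lambda_B\sum_{A\ne B}c(B,A)\,\E_BU'_A\le M'(M'e^{-L})^\epsilon .
\]
Let $M'\downarrow M$.
\end{proof}

A \emph{family of size} $n$ is a collection of events $R_A\in\mathcal S_n$, $A\in\cP$, not necessarily disjoint. Its \emph{power} is $\min_A\PP_A(R_A)$ and its \emph{risk} is $\max_B\sum_Ac(B,A)\PP_B(R_A)$.

\begin{lemma}\label{lem:convert}
Let $\epsilon,n,n',r$ be as in Proposition~\ref{prop:rh}.
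\begin{enumerate}
\item[(i)] For $R\in\mathcal S_n$ we have $\|\Lambda_A(n')\|_0\,\PP_A(R)^{2/r}\le\E_A[\Lambda_A(n);R]$. Hence, if a family of size $n$ has power at least $p>0$ and risk at most $M$, then $\cK(n')\le Mp^{-2/r}$.
\item[(ii)] For $w>0$ we have $\PP_A(\Lambda_A(n')\ge w)\le(\|\Lambda_A(n)\|_0/w)^r$. Hence, if $\cK(n)\le M$ and $0<\zeta<1$, some family of size $n'$ has power at least $1-\zeta$ and risk at most $2M\zeta^{-1/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives $\PP_A(R)^{(1+r)/r}\|\Lambda_A(n)\|_{-r}\le\E_A[\Lambda_A(n);R]$. Proposition~\ref{prop:rh} and \eqref{eq:com} then give (i). The first claim of (ii) is Markov's inequality combined with $\|\Lambda_A(n')\|_r\le\|\Lambda_A(n)\|_0$.

For strictly positive $\lambda$, the events $R_A=\{\Lambda_A(n')<\zeta^{-1/r}\|\Lambda_A(n)\|_0\}$ therefore have power at least $1-\zeta$. By \eqref{eq:com}, the vector $x_B=\sum_Ac(B,A)\PP_B(R_A)$ satisfies $\lambda\cdot x\le M\zeta^{-1/r}$. The vectors arising from families of power at least $1-\zeta$ form a convex set, by randomization. Apply Lemma~\ref{lem:sep}.
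\end{proof}

\section{Main Results for FWER Control}\label{sec:main}

In the first two subsections $c$ is any cost of level $L$, and
\[
\delta=\sqrt{\kappa/L}\le1/10 .
\]
Note that $\delta L\ge1600$ and $2e^{-L}\le\delta$.

\subsection{The proposed procedure}

Given a probability vector $\lambda$ and thresholds $w_A>0$, run one one-sided SPRT for each configuration:
\begin{equation}\label{eq:rule}
T_A=\inf\{n\ge1:\Lambda_A^\lambda(n)<w_A\},\qquad T^\star=\min_AT_A,\qquad D^\star\in\arg\min_AT_A .
\end{equation}
Ties are broken in a fixed order. Suppose that $\cK(\bn)\le1$. We first choose the thresholds as functions of $\lambda$, and then choose $\lambda$.

\emph{Thresholds.} For $k\ge1$ let $m_{A,k}=\lceil(1+k\delta)n_A\rceil$, and set
\[
w_A(\lambda)=\frac1{2|\cP|}+\sum_{k\ge1}e^{k\delta L/2}\,\|\Lambda_A^\lambda(m_{A,k})\|_0 .
\]
Proposition~\ref{prop:growth} gives $\sum_A\|\Lambda_A(m_{A,k})\|_0\le e^{-k\delta L}$. Hence $\sum_Aw_A(\lambda)\le1$.

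\emph{Expected sample size.} Let $m'_{A,k}=\lceil(1+\delta)m_{A,k}\rceil$. Lemma~\ref{lem:convert}(ii) with $r=\delta/\kappa$ shows that
\[
\PP_A(T_A>m'_{A,k})\le\PP_A\big(\Lambda_A(m'_{A,k})\ge w_A\big)\le e^{-rk\delta L/2}=e^{-k/2}.
\]
The least $k$ with $T_A\le m'_{A,k}$ thus has mean below $3$. Since $m'_{A,k}\le(1+\delta)(1+k\delta)n_A+3$, we obtain for every $\lambda$
\[
\E_AT^\star\le\E_AT_A\le(1+\delta)(1+3\delta)n_A+3\le(1+5\delta)n_A+3 .
\]

\emph{Error control.} Let $x_B(\lambda)=\sum_Ac(B,A)\PP_B(T_A<\infty)$, which bounds $\E_Bc(B,D^\star)$. Applying \eqref{eq:com} to the events $\{T_A=n\}$ gives
\[
\sum_B\lambda_Bx_B(\lambda)=\sum_A\E_A[\Lambda_A(T_A);T_A<\infty]\le\sum_Aw_A(\lambda)\le1 .
\]
So every $\lambda$ lies in $F_B=\{\lambda:x_B(\lambda)\le1\}$ for some $B$ with $\lambda_B>0$.

The sets $F_B$ are closed. Indeed, if $\lambda^{(j)}\to\lambda$ and $0<\eta<1$, then eventually $\lambda^{(j)}\ge(1-\eta)\lambda$ in every coordinate, and so $w_A(\lambda^{(j)})\ge(1-\eta)w_A(\lambda)$. Thus $w_A$ is lower semicontinuous. For each data sequence the set $\{\lambda:T_A<\infty\}$ is therefore open, and $x_B$ is lower semicontinuous by Fatou's lemma.

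The lemma of \citet{KKM} states that closed subsets $F_B$ of a simplex have a common point if each $\lambda$ lies in some $F_B$ with $\lambda_B>0$. At such a point the test \eqref{eq:rule} has risk at most one.

\subsection{A matching lower bound}

Now let $(T,D)$ be any test with risk at most $2$ and finite expected sample sizes. Then $\PP_A(D\ne A)\le2e^{-L}\le\delta$. Fix $\lambda$ and put $q_A=\sum_B\lambda_Bc(B,A)\PP_B(D=A)$, so that $\sum_Aq_A\le2$.

Suppose that an integer $n'$ satisfies $\|\Lambda_A(n')\|_0>e^{\delta L}q_A$. For $0<\epsilon<1$, apply Lemma~\ref{lem:convert}(i) and \eqref{eq:com} with $n=\lfloor(1-\epsilon)n'\rfloor$ and $R=\{T\le n,D=A\}$. This gives
\[
\PP_A\big(T\le(1-\epsilon)n',\ D=A\big)\le e^{-\epsilon\delta L/(2\kappa)}=e^{-\epsilon/(2\delta)},
\]
which is trivially true if $n=0$. Consequently
\[
\E_AT\ge n'\int_0^1\PP_A\big(T>(1-\epsilon)n'\big)\,d\epsilon\ge(1-3\delta)n' .
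\]
It follows that $m_A=\lfloor\E_AT/(1-3\delta)\rfloor+1$ satisfies $\|\Lambda_A(m_A)\|_0\le e^{\delta L}q_A$. The vector $\mathbf m$ does not depend on $\lambda$, so $\cK(\mathbf m)\le2e^{\delta L}\le e^{2\delta L}$.

Put $n_A=\lceil(1+4\delta)m_A\rceil$, which is at most $(1+10\delta)\E_AT+3$. By Proposition~\ref{prop:growth},
\[
\cK(\bn)\le\exp\{2\delta L-4\delta(1-2\delta)L\}\le1 .
\]
In view of \eqref{eq:risk}, the two subsections prove our first main result.

\begin{theorem}\label{thm:region}
Assume (G) or (B), with any $K$ and any class $\cP$. Let $c$ be a cost of level $L$, and suppose that $\delta=\sqrt{160b/L}\le1/10$.
\begin{enumerate}
\item[(a)] If $\cK(\bn)\le1$, then some test of the form \eqref{eq:rule} has risk at most $1$ and
\[
\E_AT^\star\le(1+5\delta)\,n_A+3\quad\text{for every }A\in\cP .
\]
\item[(b)] If $(T,D)$ has risk at most $2$ and finite expected sample sizes, then some $\bn$ satisfies $\cK(\bn)\le1$ and
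\[
n_A\le(1+10\delta)\,\E_AT+3\quad\text{for every }A\in\cP .
\]
\end{enumerate}
For the familywise cost, the test in (a) belongs to $\Delta_{\alpha,\beta}(\cP)$, and (b) applies to every member of $\Delta_{\alpha,\beta}(\cP)$ with finite expected sample sizes.
\end{theorem}

In particular, every such member is matched by a test of the form \eqref{eq:rule} at the same error levels and under all configurations at once, up to a factor $1+O(\delta)$ and a bounded number of observations.

\begin{remark}
Under (G), the pairwise SPRTs alone determine $n^*$ up to a factor of four. Let $t_0$ be the least real number for which \eqref{eq:point} holds with $n_A\equiv t_0$. Then $t_0\le n^*\le\lceil4t_0\rceil$. Indeed, $I_{AB}=I_{BA}$, and for $n\ge4t_0$ the Cauchy--Schwarz inequality and \eqref{eq:point} give
\[
\|\Lambda_A(n)\|_{1/2}\le\Big(\sum_{B\ne A}\sqrt{\lambda_Bc(B,A)}\,e^{-nI_{AB}/4}\Big)^2\le\sum_{B\ne A}\lambda_Bc(B,A)e^{-t_0I_{AB}} .
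\]
The right side sums over $A$ to at most one.
\end{remark}

\begin{remark}
Some restriction on $b/L$ is necessary. Take two hypotheses and $\alpha=\beta=e^{-L}$. Let an observation be blank with probability $1-\eta$, and otherwise indicate the truth with odds $e^{2L}$, so that $b=2L$. As $L\to\infty$ and $\eta\to0$, \eqref{eq:point} gives $n^*\sim1/(2\eta)$. A valid test stops on an entirely blank record with probability at most $2\alpha$, so $N^*\sim1/\eta$.
\end{remark}

\subsection{Error levels that need not vanish}

Consider a sequence of problems with the familywise cost, a common value of $b$, and $\alpha+\beta<1$. Everything else may vary. Since $L$ may now stay bounded, Proposition~\ref{prop:growth} gives little directly. The next lemma overcomes this by first reducing $\cP$ to a short list.

\begin{lemma}\label{lem:boost}
Suppose there are families of size $n$ with power bounded away from zero and bounded risk, where $nH\to\infty$. Then $n^*\le(1+o(1))n$ and $N^*\le(1-\alpha-\beta+o(1))n$.
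\end{lemma}

\begin{proof}
Fix $\epsilon,\eta\in(0,1/2)$. Put $n_0=n$ and $n_{j+1}=\lceil(1+\epsilon)n_j\rceil$. By Lemma~\ref{lem:convert}(i), $\cK(n_1)$ is bounded. By part (ii), there is a family $(R'_A)$ of size $n_2$ with power at least $3/4$ and risk at most a constant $M_1$. Likewise, for each fixed $\zeta\in(0,1/8)$ there is a family $(R^\zeta_A)$ of size $n_2$ with power at least $1-\zeta$ and risk at most a constant $M(\zeta)$.

Among those $A$ for which $R^\zeta_A$ occurs, let $\hat A$ maximize the likelihood of $\bX_{n_2+1},\ldots,\bX_{n_3}$. If there are none, choose $\hat A$ arbitrarily. Under $\PP_B$, these fresh observations make a given $A\ne B$ at least as likely as $B$ with probability at most $e^{-(n_3-n_2)H}$. As $c(B,A)\ge1$, we have eventually
\[
\PP_B(\hat A\ne B)\le\zeta+M(\zeta)e^{-\epsilon nH}\le2\zeta\quad\text{for all }B.
\]

Introduce the cost $c'(B,D)=c(B,D)/\eta+\one\{D\ne B\}/\zeta$, of level $\log(1/\zeta)$, and let $\cK'$ be the corresponding functional. The family $R'_A\cap\{\hat A=A\}$ has size $n_3$, power at least $1/2$ and $c'$-risk at most $M_1/\eta+2$. By Lemma~\ref{lem:convert}(i), $\cK'(n_4)\le M_2$ for a constant $M_2$ that does not depend on $\zeta$. For $\zeta$ small enough, Proposition~\ref{prop:growth} gives $\cK'(n_5)\le M_2(M_2\zeta)^\epsilon\le1$. Since $c'\ge c$, we get $n^*\le n_5$.

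For $\zeta$ small enough, Theorem~\ref{thm:region}(a) applied to $c'$ also gives a test in $\Delta_{\eta\alpha,\eta\beta}(\cP)$ whose expected sample sizes are at most $(1+\epsilon)n_5+3$. Now randomize. With probability $(1-\eta)\alpha$, stop at time one with $D=[K]$. With probability $(1-\eta)\beta$, stop at time one with $D=\emptyset$. Otherwise run that test. The result lies in $\Delta_{\alpha,\beta}(\cP)$, so
\[
N^*\le\{1-(1-\eta)(\alpha+\beta)\}(1+\epsilon)n_5+4 .
\]
Since $n\to\infty$, we have $n_5\sim(1+\epsilon)^5n$. Let $\epsilon,\eta\to0$.
\end{proof}

Assume now that $n^*H\to\infty$, and fix $\epsilon\in(0,1)$. Lemma~\ref{lem:convert}(ii) provides families of size $\lceil(1+\epsilon)n^*\rceil$ with power at least $1/2$ and bounded risk. Lemma~\ref{lem:boost} then gives $N^*\le(1-\alpha-\beta+o(1))(1+\epsilon)n^*$.

Conversely, take any tests in $\Delta_{\alpha,\beta}(\cP)$ and let $n=\lfloor(1-\epsilon)n^*\rfloor$. The family $\{T\le n,D=A\}$ has risk at most $2$. Its power tends to zero, for otherwise Lemma~\ref{lem:boost} would give $n^*\le(1+o(1))n$ along a subsequence. Some $A$ thus has $\PP_A(T\le n)\le\alpha+\beta+o(1)$, and so $\E_AT\ge(1-\alpha-\beta-o(1))n$. As $\epsilon$ is arbitrary, we have proved the second main result.

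\begin{theorem}\label{thm:minimax}
Consider any sequence of problems satisfying (G) or (B), with the familywise cost, bounded $b$ and $\alpha+\beta<1$. If $n^*H\to\infty$, then
\[
N^*=\big(1-\alpha-\beta+o(1)\big)\,n^* .
\]
\end{theorem}

The factor $1-\alpha-\beta$ uses the conventions that tests may randomize and that $D$ need not lie in $\cP$. The test in Theorem~\ref{thm:region}(a) uses neither.

\section{Procedures Controlling General Error Rates}\label{sec:general}

Let $W_1(B,D)$ and $W_2(B,D)$ be finite nonnegative losses that vanish when $D=B$. Let $\Delta^W_{\alpha,\beta}(\cP)$ consist of the tests with $\E_BW_1(B,D)\le\alpha$ and $\E_BW_2(B,D)\le\beta$ for all $B\in\cP$.

\begin{theorem}\label{thm:general}
Assume (G) or (B), and suppose that $W_1+W_2\ge w_0>0$ whenever $D\ne B$. Let $c=W_1/\alpha+W_2/\beta$ and $L=\log\{w_0/(\alpha\vee\beta)\}$. If $L\ge16000b$, the conclusions of Theorem~\ref{thm:region} hold with $\Delta^W_{\alpha,\beta}(\cP)$ in place of $\Delta_{\alpha,\beta}(\cP)$.
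\end{theorem}

\begin{proof}
The function $c$ is a cost of level $L$, and \eqref{eq:risk} holds for $\Delta^W_{\alpha,\beta}(\cP)$.
\end{proof}

\begin{remark}
For the expected numbers of false rejections and false acceptances, $w_0=1$ and $K$ is unrestricted. For FDR and FNR one may take $w_0=1/K$. For bounded $b$, their attainable region is therefore determined to first order whenever $K(\alpha\vee\beta)\to0$.
\end{remark}

\section{The Case of Stationary Streams with a Common Factor}\label{sec:stat}

Place the streams on a cycle, and assume (G) with
\begin{equation}\label{eq:model}
\theta_A=\mu\one_A,\qquad\Sigma=\rho\,\one\one^\top+(1-\rho)\Gamma_K .
\end{equation}
Here $\mu>0$ and $\rho\in[0,1)$ are fixed, and $\Gamma_K$ is the circulant matrix with eigenvalues $\varphi(2\pi j/K)$. The spectral density $\varphi$ is fixed, even and strictly positive, and has an absolutely convergent Fourier series. Equicorrelation is the case $\varphi\equiv1$. We let $K\to\infty$ and take
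\begin{equation}\label{eq:classes}
\cP=\cP_m\ \text{ with }m\to\infty,\ m=o(K),\qquad\text{or}\qquad\cP=\cP_{\ell,u}\ \text{ with }u-\ell\to\infty,\ u=o(K).
\end{equation}
In the first case we write $u=m$. The cost is familywise, and the levels may vary with $K$ in any way subject to $\alpha+\beta<1$.

\subsection{Error patterns}

A \emph{pattern} is a nonzero, finitely supported $v:\mathbb Z\to\{-1,0,1\}$. Its size $|v|$ is the size of its support. Define
\[
I(v)=\frac{\mu^2}{4\pi(1-\rho)}\int_{-\pi}^{\pi}\frac{|\sum_jv_je^{\mathrm ij\omega}|^2}{\varphi(\omega)}\,d\omega,\qquad
h(v)=\begin{cases}\log K,&v\ge0,\\ \log u,&\text{otherwise,}\end{cases}
\]
\[
g_t(v)=\big(\sqrt{tI(v)}-\sqrt{h(v)}\big)^2-h(-v).
\]
By Parseval's identity, $\gamma_1|v|\le I(v)\le\gamma_2|v|$ for constants $\gamma_1,\gamma_2>0$.

A nonempty list $\bv=(v_1,\ldots,v_k)$ of patterns has cost
\[
c(\bv)=\alpha^{-1}\one\{\text{some entry is }-1\}+\beta^{-1}\one\{\text{some entry is }+1\}.
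\]
For $\cP_{\ell,u}$ every list is called \emph{admissible}. For $\cP_m$ a list is admissible if all its entries together sum to zero. Let $\tau$ be the least $t>0$ such that
\begin{equation}\label{eq:tau}
\sum_ig_t(v_i)\ge\log c(\bv)\quad\text{for every admissible list }\bv .
\end{equation}
We shall show that $n^*\sim\tau$. The list $(v,-v)$ is always admissible, and
\begin{equation}\label{eq:pair}
g_t(v)+g_t(-v)=2\sqrt{tI(v)}\,\big(\sqrt{tI(v)}-\sqrt{h(v)}-\sqrt{h(-v)}\big).
\end{equation}
So \eqref{eq:tau}, which holds for all large $t$, implies
\begin{equation}\label{eq:root}
\sqrt{tI(v)}\ge\sqrt{h(v)}+\sqrt{h(-v)}\quad\text{for all }v.
\end{equation}
In particular $\tau$ is well defined and $\tau\to\infty$. Whenever $t$ satisfies \eqref{eq:root},
\begin{equation}\label{eq:gain}
g_t(v)\ge0,\qquad g_{t'}(v)\ge g_t(v)+\gamma_1\epsilon^2t|v|\quad\text{for }\epsilon>0,\ t'\ge(1+\epsilon)^2t .
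\end{equation}

Let $\Omega=\frac12\mu^2\Sigma^{-1}$, and let $a_l$ be the Fourier coefficients of $\mu^2/\{2(1-\rho)\varphi\}$. They are summable by Wiener's lemma. We have $I(v)=\sum_{i,j}a_{i-j}v_iv_j$ and, uniformly in $i,j$,
\[
\Omega_{ij}=\sum_{l\equiv i-j\ (\mathrm{mod}\ K)}a_l+O(1/K).
\]
Given $\eta>0$, choose an integer $d\ge1$ with $\sum_{|l|>d}|a_l|\le\eta/3$. Suppose that patterns $v_i$ of total size $s\le2u$ are placed on arcs of length at most $K/2$ that are more than $d$ apart. For large $K$ and all $x_i,y_i\in[-1,1]$,
\begin{equation}\label{eq:add}
\Big|\Big(\sum_ix_iv_i\Big)^{\!\top}\Omega\Big(\sum_iy_iv_i\Big)-\sum_ix_iy_iI(v_i)\Big|\le\eta s .
\end{equation}
Indeed, the terms with $|l|\le d$ agree in the two expressions. The other terms contribute at most $\eta s/3$ to each, and the remainder is $O(s^2/K)=o(s)$.

Call a placed pattern a \emph{clump} if its size is at most $2u$ and consecutive points of its support are at most $d$ apart. Since $ud=o(K)$, each difference $\one_B-\one_A$ with $A\ne B$ splits into clumps that are more than $d$ apart. They form an admissible list of cost $c(B,A)$. By \eqref{eq:add} with small $\eta$, the numbers $I_{AB}$, and hence $H$, are bounded away from zero.

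For an integer $t$, put $Z_A(v)=\mu v^\top\Sigma^{-1}\sum_{j\le t}(\bX_j-\theta_A)$, and let $w=\one_B-\one_A$. Under $\PP_B$, $Z_A(v)$ is normal with mean $2t\,v^\top\Omega w$ and variance $2t\,v^\top\Omega v$. The log-likelihood ratio of $B$ to $A$ at time $t$ is $Z_A(w)-t\,w^\top\Omega w$.

\subsection{The upper bound}

Fix $\epsilon\in(0,1)$, and take $t=\lceil(1+\epsilon)^2\tau\rceil$ and $\eta=\gamma_1\epsilon^2/40$. Say that a clump $v$ \emph{fits} $A$ if $\one_A+v\in\{0,1\}^K$. At most $Kd^s$ nonnegative clumps of size $s$ fit $A$. At most $u(2d)^s$ other clumps of size $s$ do, since their first negative entry must lie in $A$. With $\xi=\log(10d)$, it follows that
\begin{equation}\label{eq:count}
\sum_{v\text{ fits }A}e^{-h(v)-\xi|v|}\le2\sum_{s\ge1}5^{-s}=\tfrac12 .
\end{equation}
Let $y(v)=\sqrt{h(v)/(tI(v))}$, which lies in $[0,1]$ by \eqref{eq:root}, and define
\[
R_A=\{Z_A(v)\le2t\,y(v)I(v)+\eta t|v|\ \text{ for every clump $v$ that fits }A\}.
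\]

\emph{Power.} Write $y=y(v)$, $I=I(v)$ and $s=|v|$. By \eqref{eq:add} and the Gaussian tail bound, the constraint for $v$ fails under $\PP_A$ with probability at most
\[
\exp\Big\{-\frac{t(2yI+\eta s)^2}{4(I+\eta s)}\Big\}\le\exp\Big\{-h(v)-\frac{t\eta^2s}{4(\gamma_2+\eta)}\Big\}.
\]
Here we used $(2yI+\eta s)^2\ge4y^2I(I+\eta s)+\eta^2s^2$. Since $t\to\infty$, \eqref{eq:count} gives $\PP_A(R_A)\ge1/2$ for large $K$.

\emph{Risk.} Let $v_1,\ldots,v_k$ be the clumps of $\one_B-\one_A$, of total size $s$, and let $x_i=1-y(v_i)$. On $R_A$, the variable $Z=\sum_ix_iZ_A(v_i)$ is at most $z=2t\sum_ix_i(1-x_i)I(v_i)+\eta ts$. By \eqref{eq:add},
\[
\PP_B(R_A)\le e^z\,\E_Be^{-Z}\le\exp\Big\{-t\sum_ix_i^2I(v_i)+4\eta ts\Big\}.
\]
Now $tx_i^2I(v_i)=g_t(v_i)+h(-v_i)$, and $\gamma_1\epsilon^2\tau-4\eta t\ge\xi$ for large $K$. Using \eqref{eq:tau} and \eqref{eq:gain} at $\tau$, we obtain
\[
c(B,A)\,\PP_B(R_A)\le\prod_ie^{-h(-v_i)-\xi|v_i|}.
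\]
The clumps $-v_i$ fit $B$, and together with $B$ they determine $A$. By \eqref{eq:count}, the sum over $A$ is at most $\sum_{k\ge1}2^{-k}=1$.

Lemma~\ref{lem:boost} now gives $n^*\le(1+o(1))t$. As $\epsilon$ is arbitrary, $n^*\le(1+o(1))\tau$.

\subsection{The lower bound}

Let $t=n^*$. Moving one signal of a given $B\in\cP$ produces at least $K/2$ configurations $A$ with bounded $I_{AB}$ and with $c(B,A)=\alpha^{-1}+\beta^{-1}$. Hence \eqref{eq:point} yields
\begin{equation}\label{eq:order}
\log K+\log(\alpha^{-1}+\beta^{-1})=O(t).
\end{equation}

\emph{A fixed list.} Fix an admissible list $\bv$ of total size $s$, and $\eta\in(0,\gamma_1/2)$. For a small constant $\vartheta>0$, let $p_i=\lceil\vartheta e^{h(v_i)}\rceil$ and $q_i=\lceil\vartheta e^{h(-v_i)}\rceil$. On one half of the cycle, place $p_i+q_i-1$ translates of each $v_i$, called \emph{slots}, on arcs more than $d$ apart. A slot is \emph{off} if its signals are exactly the negative entries of its pattern, and \emph{on} if they are exactly the positive entries.

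Let $\mathcal A$ consist of the configurations in which, for every $i$, exactly $p_i$ slots of the $i$th kind are off and the rest are on. Define $\mathcal B$ in the same way with $p_i-1$ in place of $p_i$. Then $|\mathcal A|/|\mathcal B|=\prod_iq_i/p_i$.

Off slots contain signals only if $h(v_i)=\log u$, and on slots only if $h(-v_i)=\log u$. So for small $\vartheta$ there is room for all the slots, and they contain at most $u/3$ signals. Add a fixed set of signals on the other half of the cycle, so that the members of $\mathcal A$ have $m$, respectively $\lfloor(\ell+u)/2\rfloor$, signals. By admissibility and \eqref{eq:classes}, $\mathcal A\cup\mathcal B\subset\cP$ for large $K$.

Take $\lambda$ uniform on $\mathcal B$. Given $A\in\mathcal A$, let $v_{ij}$, $j\le p_i$, be the patterns of its off slots. Switching on one slot of each kind gives a member of $\mathcal B$. By \eqref{eq:add},
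\[
\log\Lambda_A(t)\ge\log\frac{c(\bv)}{|\mathcal B|}+\sum_i\Big\{\max_{j\le p_i}Z_A(v_{ij})-tI(v_i)\Big\}-\eta ts .
\]
Also by \eqref{eq:add}, $Z_A(v_{ij})-Z_A(v_{ij'})$ has variance at least $4t(I(v_i)-\eta|v_i|)$ for $j\ne j'$. The Sudakov--Fernique inequality states that the expected maximum of a centred Gaussian vector is nondecreasing in the variances of its increments \citep[Chapter 2]{AT}. Comparison with independent variables gives
\[
\E_A\max_jZ_A(v_{ij})\ge(2-o(1))\sqrt{t\,(I(v_i)-\eta|v_i|)\,h(v_i)}.
\]
Summing $\|\Lambda_A(t)\|_0$ over $\mathcal A$ and using \eqref{eq:order}, we find
\[
0\ge\log\cK(t)\ge\log c(\bv)-\sum_ig_t(v_i)-O(\eta t)-o(t).
\]
The implied constant does not depend on $\eta$. Therefore, for each fixed admissible list,
\begin{equation}\label{eq:fixed}
\sum_ig_t(v_i)\ge\log c(\bv)-o(t).
\end{equation}

\emph{All lists at once.} Fix $\epsilon>0$, and let $t_1=(1+\epsilon)t$ and $t_2=(1+\epsilon)^2t_1$. The right side of \eqref{eq:root} depends only on which signs occur in $v$. For each of the three possibilities, choose a pattern whose value of $I$ is within a factor $1+\epsilon/2$ of the infimum. Applying \eqref{eq:fixed} and \eqref{eq:pair} to these patterns shows that $t_1$ satisfies \eqref{eq:root} for large $K$. By \eqref{eq:gain} and \eqref{eq:order}, the inequality in \eqref{eq:tau} then holds at $t_2$ for all lists whose total size exceeds some constant $s_0$.

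To treat the other lists, define the \emph{type} of a pattern as the sum of its entries together with the set of signs that occur. For each type, fix a pattern $\bar v$ of that type such that $I(\bar v)\le(1+\epsilon)I(v)$ for all $v$ of the type. Then, by \eqref{eq:fixed} and \eqref{eq:pair},
\[
\sqrt{t_1I(v)}-\sqrt{h(v)}\ge\sqrt{tI(\bar v)}-\sqrt{h(\bar v)}\ge-o(\sqrt t),
\]
so $g_{t_1}(v)\ge g_t(\bar v)-o(t)$. Replacing each $v_i$ by $\bar v_i$ preserves the cost and admissibility of a list, and lists of size at most $s_0$ yield only finitely many replacements. By \eqref{eq:fixed} and \eqref{eq:gain}, all admissible lists of size at most $s_0$ therefore satisfy
\[
\sum_ig_{t_2}(v_i)\ge\log c(\bv)-o(t)+\gamma_1\epsilon^2t\ge\log c(\bv)
\]
for large $K$. Hence $\tau\le(1+\epsilon)^3n^*$ eventually, and so $n^*\sim\tau$.

\subsection{Explicit formulas}

For $\cP_{\ell,u}$, the condition $\alpha+\beta<1$ gives $c(\bv)\le\prod_ic(v_i)$. So \eqref{eq:tau} is equivalent to
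\[
\sqrt{tI(v)}\ge\sqrt{h(v)}+\sqrt{h(-v)+\log c(v)}\quad\text{for all patterns }v.
\]

For $\cP_m$ with $\varphi\equiv1$, let $\mathsf e$ be the pattern with a single entry $+1$. Then $I(v)=|v|I(\mathsf e)$ and $I(\mathsf e)=\mu^2/\{2(1-\rho)\}$. Each entry $v'=\pm\mathsf e$ of $v$ has $h(v')\ge h(v)$ and $h(-v')\ge h(-v)$. Under \eqref{eq:root}, $g_t(v)$ is therefore at least the sum of $g_t(v')$ over these entries. Thus \eqref{eq:tau} reduces to the single list $(\mathsf e,-\mathsf e)$, and \eqref{eq:pair} gives a quadratic equation for $\sqrt\tau$.

Since $\tau\to\infty$ and $H$ is bounded below, Theorem~\ref{thm:minimax} applies. The conclusions of this section can be collected as follows.

\begin{theorem}\label{thm:stat}
Consider the model \eqref{eq:model} and the classes \eqref{eq:classes}, with $K\to\infty$ and any levels satisfying $\alpha+\beta<1$. Then $N^*=(1-\alpha-\beta+o(1))\,\tau$, where $\tau$ is defined by \eqref{eq:tau}.
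\begin{enumerate}
\item[(a)] Let $I_+$ and $I_\pm$ be the infima of $I(v)$ over nonnegative patterns and over patterns containing both signs. For $\cP_{\ell,u}$,
\[
\sqrt\tau=\max\Bigg\{\frac{\sqrt{\log K}+\sqrt{\log\frac u\beta}}{\sqrt{I_+}},\ \frac{\sqrt{\log u}+\sqrt{\log\frac K\alpha}}{\sqrt{I_+}},\ \frac{\sqrt{\log u}+\sqrt{\log(\frac u\alpha+\frac u\beta)}}{\sqrt{I_\pm}}\Bigg\}.
\]
\item[(b)] For $\cP_m$ and equicorrelated streams, with $\sigma=\sqrt{\log K}+\sqrt{\log m}$,
\[
\tau=\frac{1-\rho}{2\mu^2}\Big(\sigma+\sqrt{\sigma^2+2\log(\alpha^{-1}+\beta^{-1})}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $1-\rho$ emphasized by \citet{DB} persists for every $\varphi$. If $\log K=o(|\log(\alpha\wedge\beta)|)$ and $\varphi\equiv1$, then $\tau/|\log(\alpha\wedge\beta)|$ tends to their constants, namely $(1-\rho)/\mu^2$ for $\cP_m$ and $2(1-\rho)/\mu^2$ for $\cP_{\ell,u}$. For fixed $K$ and $\rho>0$, the second constant needs a correction. Two configurations differing in one stream have
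\[
I_{AB}=\frac{\mu^2}{2(1-\rho)}\cdot\frac{1+(K-2)\rho}{1+(K-1)\rho}.
\]
If the class contains such a pair and $\alpha=\beta\to0$, Theorem~\ref{thm:region}(b) and \eqref{eq:point} force a strictly larger value.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

In models (G) and (B), the connection between optimal multiple testing and the one-sided SPRT survives both dependence and multiplicity. Each configuration has to be tested against a mixture of its competitors, and the resulting error exponents have to satisfy a single joint inequality.

The results have limits. The hypotheses are simple and the joint laws are known, so unknown signal strengths and correlations are not covered. The constants in Theorem~\ref{thm:region} are far from optimal, and conventional levels are reached only through the limit in Theorem~\ref{thm:minimax}. The weights in \eqref{eq:rule} come from a fixed-point argument, and we make no claim that the test can be computed efficiently. Finally, FDR levels much larger than $1/K$ permit approximate recovery of the signal set and fall outside Theorem~\ref{thm:general}.

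\end{document}
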